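# GENERALIZED GRADIENT STEPS WHICH MISS EVERY POINT OF DIFFERENTIABILITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The generalized gradient method for locally Lipschitz inequalities $f_i(x)\le 0$ in $\mathbb R^n$ leaves the relaxation parameters and the weights to its user. We ask whether this freedom suffices for reaching points at which the $f_i$ are differentiable, and we show that it does not. Every system of fewer than $n$ continuously differentiable inequalities has an arbitrarily small Lipschitz perturbation for which, from almost every initial point, *every* nonzero step ends where none of the functionals is differentiable. If $n\ge2$ and the steps use only the most violated inequalities, the number of inequalities is unrestricted. On countably many sets covering almost all of the space, the perturbed gradients can be given any concave modulus of continuity weaker than the Lipschitz one, and this is sharp. The proof produces a real-valued Lipschitz function which is non-differentiable at every point of a Nikodym set of hyperplanes.

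## 1. Introduction

Let $I=\{1,\dots,m\}$ and let $f_i$, $(i\in I)$, be locally Lipschitz functionals on $\mathbb R^n$. For solving the feasibility problem
$$f_i(x)\le 0,\qquad (i\in I),\tag{1}$$
Butnariu [7] proposed the generalized gradient method (GGM)
$$x^{k+1}=x^k-\lambda_k\sum_{i\in I}w_k(i)\,\xi_i^k,\qquad \xi_i^k\in\partial f_i(x^k).\tag{2}$$
Here $\partial$ is Clarke's generalized gradient, $\lambda_k\in\mathbb R$ is a relaxation parameter, and the weights $w_k(i)\ge0$ have sum one. In [7, Section 2] he suggests, on the basis of Rademacher's Theorem, that $\lambda_k$ and $w_k$ may be chosen so that all the $f_i$ are differentiable at $x^{k+1}$. Then only ordinary gradients would have to be computed. However, if the functionals have unique generalized gradients at $x^k$ and $m<n$, the reachable points form a null set, about which Rademacher's Theorem is silent. One expects a random choice of $x^0$ to remove this difficulty. Thus we are led to the following question: *from almost every initial point, does at least one nonzero step (2) reach a point of differentiability?*

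In this note we answer the question negatively and determine how much regularity is needed to exclude the phenomenon. Section 2 contains the definitions. In Section 3 we show that the suggestion of [7] is correct, for almost all initial points and all but countably many step lengths, when the step field is Lipschitz on countably many sets covering almost all of $\mathbb R^n$. This includes the convex envelopes considered in [7]. In Section 4 we construct Lipschitz functions which are non-differentiable along a Nikodym family of hyperplanes. In Section 5 we prove the main result, Theorem 3. It says that any $m<n$ functionals of class $C^1$ can be slightly perturbed so that, for almost every $x$, their gradients at $x$ are parallel to a hyperplane through $x$ which contains no other point of differentiability of any of them. The case $m=1$, $n\ge2$, is that of the ordinary gradient method, with an arbitrary rule for the step length. These results concern the points visited by the method, not its convergence.

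The closest earlier result in optimization is a positive one. Bianchi, Hachem and Schechtman [4, Propositions 3 and 4] proved that, if a function is $C^2$ near almost every point, then for almost every step length the gradient iterates from almost every initial point are points of differentiability. Related arguments appear in [5], [16] and [23], and Section 3 is a mild extension of them. Methods for less regular functions test for differentiability, or perturb the search direction at random (see [6], [11]). Theorem 3 shows that, for gradient steps on Lipschitz functions, no choice of the step length can replace a change of direction. The pathological examples of [9] and [20] concern a different matter, the limit behavior of subgradient sequences.

From a geometric point of view, our construction goes back to Nikodym [17] and Davies [10], whose null sets contain a punctured line through almost every point of a plane region. Falconer [14] obtained such sets with hyperplanes in place of lines. It is not enough to quote these results. Preiss [18] found null sets in the plane which contain a point of differentiability of every real-valued Lipschitz function, and they may even be compact [12]. By [19], similar null sets exist for any $m<n$ functions on $\mathbb R^n$. The constructions in [3] give non-differentiability almost everywhere with respect to a measure, while we need it at every point. The criterion of Maleva and Preiss [15, Theorem 1.8] does give non-differentiability at every point of a set. But it requires a normal direction at each point, and there is none where two hyperplanes cross.

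We borrow the "Venetian blind" compression of lines (cf. [10], [14]) and Alberti's way [1] of prescribing gradients on large sets. We also use Zahorski's alternating sums [24] in the form developed in [2] and [15]. The ingredient which we have not found elsewhere is an ordering of the hyperplanes which keeps these sums Lipschitz in spite of the crossings.

## 2. Reachable Points And Singular Points

In this section we fix the terminology. The *envelope* of (1) is $f:=\max_{i\in I}f_i$. As in [7], a step (2) is *proper* if $w_k(i)=0$ whenever $f_i(x^k)<f(x^k)$. Lebesgue measure is denoted by $\operatorname{meas}$, and
$$\|g\|_L:=\max\{\sup\|g\|,\ \operatorname{Lip}(g)\}.$$

A function $g$ is *singular* at $z$ if, for some vector $e$, the quotient $(g(z+re)-g(z))/r$ has no limit as $r\downarrow0$. In that case $g$ is not differentiable at $z$. Adding a function which is not singular at $z$ preserves singularity at $z$. By Rademacher's Theorem, the singular points of a Lipschitz function form a null set.

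A function is *admissible* if it is locally Lipschitz, nowhere singular, and of class $C^1$ on an open set of full measure. Functions of class $C^1$, polyhedral convex functions and the Euclidean norm are admissible.

A *modulus* is a continuous, concave, increasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$. A vector field $v$, defined almost everywhere, has *modulus $\omega$ in pieces* if almost all of $\mathbb R^n$ is covered by countably many measurable sets, on each of which
$$\|v(x)-v(x')\|\le C\,\omega(\|x-x'\|)$$
for some constant $C$ depending on the set. For $\omega(r)=r$ we say that $v$ is *Lipschitz in pieces*. By concavity, either $\omega(r)/r$ is bounded, and then every field with modulus $\omega$ in pieces is Lipschitz in pieces, or
$$\lim_{r\downarrow0}\omega(r)/r=\infty.\tag{3}$$
These two cases are treated in Sections 3 and 5, respectively.

## 3. The Behavior Of GGM Steps With Fields Which Are Lipschitz In Pieces

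In this section we record the positive part of the answer. The argument is essentially that of [4].

**THEOREM 1:** *Suppose that the field $v$ is Lipschitz in pieces. Then there is a countable set $\Lambda\subset\mathbb R$ with the following property. If $c_k\notin\Lambda$ for all $k$ and $E$ is a null set, then, for almost every $x^0$, the sequence $x^{k+1}=x^k-c_kv(x^k)$ is well defined and has no term in $E$.*

*Proof:* We may take the pieces to be bounded. Let $X$ be one of them and let $\tilde v$ be a Lipschitz extension of $v|_X$ to $\mathbb R^n$. At almost every $x$, the polynomial $c\mapsto\det(\mathrm{Id}-cD\tilde v(x))$ is defined and has at most $n$ roots. Hence the measures of the sets
$$\{x\in X\mid \det(\mathrm{Id}-cD\tilde v(x))=0\},\qquad(c\in\mathbb R),$$
have sum at most $n\operatorname{meas}X$, and only countably many of them are positive. Let $\Lambda$ collect the corresponding values of $c$ for all the pieces.

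Let $c\notin\Lambda$ and $T=\mathrm{Id}-c\tilde v$. By the area formula [13, Section 3.3], the integral of $|\det DT|$ over the preimage of a Borel null set is zero. So this preimage meets $X$ in a null set. Consequently, preimages of null sets under $x\mapsto x-cv(x)$ are null. We add to $E$ the points not covered by the pieces and conclude by induction on $k$. ∎

If all the $\nabla f_i$ are Lipschitz in pieces, Theorem 1 applies to $v=\sum_i w(i)\nabla f_i$ for any fixed weights. It also applies to the relaxation rule of [7, Theorem 3], with no assumption on the individual gradients.

**COROLLARY 1:** *Suppose that the envelope $f$ of the locally Lipschitz system (1) is convex, and let $M>0$. There is a countable set $\Lambda$ such that the following holds whenever $c_k\in[1,2]\setminus\Lambda$ for all $k$. For almost every $x^0$, every sequence of proper steps (2) with*
$$\xi^k_i=\nabla f_i(x^k),\qquad \lambda_k=c_kM^{-2}\max\{0,f(x^k)\}$$
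*is well defined, and all the $f_i$ are differentiable at all its terms.*

*Proof:* By Alexandrov's Theorem (cf. [21, Theorem 13.51]), almost every $x$ admits an integer $q$ such that $\|\nabla f(x')-\nabla f(x)\|\le q\|x'-x\|$ at all points of differentiability $x'$ with $\|x'-x\|<1/q$. Cutting the set of points with a given $q$ into parts of diameter less than $1/q$, we see that $\nabla f$ is Lipschitz in pieces. So is $v=M^{-2}\max\{0,f\}\nabla f$. Apply Theorem 1 to the set $E$ where $f$ or some $f_i$ is not differentiable. If $x\notin E$ and $f_i(x)=f(x)$, then $f-f_i$ has a minimum at $x$, so $\nabla f_i(x)=\nabla f(x)$. Hence the proper steps are those of Theorem 1. ∎

## 4. Lipschitz Functions Which Are Singular On A Nikodym Set

In this section we build the local model used in Section 5. We first need a periodic version of the Venetian blind construction in the plane.

**LEMMA 1.** *For every integer $j\ge1$ and every $\eta>0$ there exist a bounded function $S:[0,1]\times\mathbb R\to\mathbb R$, a $C^\infty$ function $A:\mathbb R^2\to[0,1]$ of period one in its second variable, and $\rho\in(0,1)$ such that:*

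*(i) $\int_0^1A(\theta,b)\,db\le\eta$ for all $\theta$;*

*(ii) $A=1$ on the disc of radius $\rho$ centered at $(t+\tau,\ y+\tau S(t,y))$ whenever $(t,y)\in[0,1]\times\mathbb R$ and $1/j\le|\tau|\le j$.*

*Proof:* Divide $[0,1]$ into $2j$ intervals of length $1/(2j)$ and let $T$ be one of them. If $t\in T$ and $1/j\le|\tau|\le j$, then $t+\tau$ lies in
$$D:=\{\theta\mid 1/(2j)\le \operatorname{dist}(\theta,T)\le j\}.$$
Fix $\gamma>0$ and choose $\theta_1<\dots<\theta_J$ in $D$ so that each point of $D$ is within $\gamma$ of one of them.

A *pencil at $\theta$* is the set of lines through a point $(\theta,b)$ whose slopes fill a compact interval. The length of this interval is its *aperture*. To each $x=(t,y)\in T\times\mathbb R$ we attach lines $L_1(x),\dots,L_J(x)$ through $x$. Up to vertical translations by integers, all the lines $L_q(x)$ will belong to finitely many pencils at $\theta_q$. We denote the number of these pencils by $M_q$ and the sum of their apertures by $\mu_q$.

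Let $L_1(x)$ pass through $(\theta_1,\lfloor y\rfloor)$. Its slope lies in $[-2j,2j]$, so we take $M_1=1$ and $\mu_1=4j$. Given the lines $L_q(x)$, let $\delta$ be the reciprocal of a large integer and put $\Delta=\theta_{q+1}-\theta_q$. Round the height of $L_q(x)$ at $\theta_{q+1}$ to a nearest $b'\in\delta\mathbb Z$, and let $L_{q+1}(x)$ join $x$ to $(\theta_{q+1},b')$.

A pencil with vertex $(\theta_q,b)$ and aperture $\kappa$ yields at most $\kappa\Delta/\delta+2$ values $b'$. If the height before rounding is $b'+e$, where $|e|\le\delta/2$, then $L_{q+1}(x)$ has slope
$$\frac{b'-b}{\Delta}+\frac e\Delta-\frac e{\theta_{q+1}-t}.$$
So each $b'$ gives one new pencil of aperture $\delta(1/\Delta+2j)$, and
$$\mu_{q+1}\le(1+2j\Delta)\mu_q+2M_q\delta(1/\Delta+2j).$$
Take $\delta$ so small that the last term is at most $1/J$. Since $\theta_J-\theta_1\le2j+1$, we obtain, for all $q$,
$$\mu_q\le C:=(4j+1)e^{2j(2j+1)}.$$
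Note that $C$ does not depend on $\gamma$. The slopes of $L_q(x)$ and $L_{q+1}(x)$ differ by at most $j\delta$. We also require $j(j+1)\delta\le\gamma/(JM_{q'})$ for all $q'\le q$. Then, for every $q$, the heights of $L_J(x)$ and $L_q(x)$ over $D$ differ by at most $\gamma/M_q$. Let $S(x)$ be the slope of $L_J(x)$.

Let $Z_T$ consist of the points of $D\times\mathbb R$ which, for every $q$, are at vertical distance at most $\gamma/M_q$ from a line of one of the $M_q$ pencils or of their integer translates. This set is closed and periodic, and it contains the centers of the discs in (ii) for $t\in T$. Using the $\theta_q$ nearest to $\theta$, we see that its section at $\theta$ has measure per period at most
$$\mu_q|\theta-\theta_q|+2\gamma\le(C+2)\gamma.$$

Do this for all $2j$ intervals, with $2j(C+2)\gamma<\eta$, and let $Z$ be the union of the sets $Z_T$. It is compact in $\mathbb R\times(\mathbb R/\mathbb Z)$ and its sections have measure less than $\eta$. For small $\rho$, the same is true of its $3\rho$-neighborhood. Indeed, if $\rho\to0$ and $\theta_\rho\to\theta$, the section of that neighborhood at $\theta_\rho$ is eventually contained in any given open set containing the section of $Z$ at $\theta$. We obtain $A$ by mollifying, at scale $\rho$, the indicator function of the $2\rho$-neighborhood of $Z$. ∎

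From now on $n\ge2$, and points of $\mathbb R^n$ are written $x=(t,y)\in\mathbb R^{n-1}\times\mathbb R$.

**THEOREM 2:** *Let $0<\varepsilon<1$ and let $\omega$ be a modulus satisfying (3). There exist a $C^1$ map $u:\mathbb R^n\to\mathbb R^{n-1}$ vanishing outside $[0,1]^n$, a compact set $K\subset[0,1]^n$, and countably many compact sets $F_\alpha$ and bounded Lipschitz functions $g_\alpha$ such that:*

*(i) $\operatorname{meas}K\ge1-\varepsilon$, $\ \|u\|_L\le\varepsilon$, and $\|Du(x)-Du(x')\|\le\omega(\|x-x'\|)$ for all $x,x'$;*

*(ii) $\partial u/\partial t=0$ on $K$;*

*(iii) if $x=(t,y)\in K$ and $s(x):=\frac{\partial u}{\partial y}(x)$, then the hyperplane*
$$H(x):=\{(t+\tau,\ y+\langle s(x),\tau\rangle)\mid\tau\in\mathbb R^{n-1}\}$$
*is contained in $\{x\}\cup\bigcup_\alpha F_\alpha$;*

*(iv) $g_\alpha$ is $C^\infty$ outside $F_\alpha$ and singular at every point of $F_\alpha$.*

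*Proof:* The index $\alpha$ runs over the pairs $(j,l)$ with $j\ge1$ and $1\le l\le n-1$. For such a pair, a set $E\subset\mathbb R^n$ and a slope $\sigma\in\mathbb R^{n-1}$, put
$$P_\alpha(E,\sigma):=\{(t+\tau,\ y+\langle\sigma,\tau\rangle)\mid (t,y)\in E,\ \max_i|\tau_i|\le j,\ |\tau_l|\ge1/j\}.$$
Let $\nu(\sigma):=(-\sigma,1)$. Choose a sequence $\alpha_1,\alpha_2,\dots$ in which every pair occurs infinitely often. Let $\eta_k:=2^{-k}\varepsilon/(4n)$, so that $\sum_{k\ge1}\eta_k\le1/8$.

We construct finite families $\mathcal Q_k$ of disjoint closed cubes, each cube $Q$ carrying a slope $\sigma_Q$ with $\|\sigma_Q\|\le1$. The family $\mathcal Q_1$ consists of $[0,1]^n$ with slope $0$. The family $\mathcal Q_{k+1}$ consists of the *children* of the cubes of $\mathcal Q_k$, and the children of each cube will be linearly ordered. We extend these orders to a linear order $\prec$ on all the cubes: a cube precedes its descendants, and they precede its next sibling.

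At stage $k$ we also construct a function $\psi_k\in C_c^\infty(\mathbb R^n)$ and, for each $Q\in\mathcal Q_k$, a smooth function $a_Q$ with values in $[0,1]$ and compact support. Denoting by $U_Q$ the interior of $\{a_Q=1\}$, we maintain the condition
$$P_{\alpha_i}(R,\sigma_R)\subset U_Q\quad\text{whenever }Q\in\mathcal Q_i\text{ and }R\ne Q\text{ is a descendant of }Q.\tag{4}$$

We now describe stage $k$. With $r_0=1$, choose $0<r_k\le r_{k-1}/2$ such that
$$\sum_{i<k}\big|\psi_i(z+r_ke_n)-\psi_i(z)-r_k\partial_y\psi_i(z)\big|\le\eta_kr_k,\qquad(z\in\mathbb R^n).\tag{5}$$
Let $\alpha_k=(j,l)$ and $\eta=\eta_k/\#\mathcal Q_k$, and take $S,A,\rho$ from Lemma 1. Put
$$\bar A(\theta):=\int_0^1A(\theta,c)\,dc,\qquad\Phi(\theta,b):=\int_0^b\big(A(\theta,c)-\bar A(\theta)\big)\,dc.$$
Then $\Phi$ is smooth, periodic in $b$, and $|\Phi|\le1$.

The cubes $Q\in\mathcal Q_k$ are treated one after another, in the order $\prec$. By (4), there is $\chi_Q\in C_c^\infty$, with values in $[0,1]$ and equal to one near $P_{\alpha_k}(Q,\sigma_Q)$, such that
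$$\operatorname{supp}\chi_Q\subset U_{Q'}\quad\text{for every ancestor }Q'\in\mathcal Q_i\text{ of }Q\text{ with }i<k,\ \alpha_i=\alpha_k.\tag{6}$$
For a small $\delta>0$, depending on $Q$, define $Y(x):=(y-\langle\sigma_Q,t\rangle)/\delta$ and
$$a_Q(x):=\chi_Q(x)A(t_l,Y(x)),\qquad\varphi_Q(x):=\delta\chi_Q(x)\Phi(t_l,Y(x)).$$
Cut $Q$ into congruent cubes with side between $\rho\delta/(4n)$ and $\rho\delta/(2n)$. Shrink each of them about its center by the factor $1-\eta_k$. The resulting cubes $R$, with centers $x^R=(t^R,y^R)$, are the children of $Q$. Their slopes are
$$\sigma_R:=\sigma_Q+\delta S\big(t_l^R,Y(x^R)\big)e_l,$$
and we order them so that the $l$-th coordinate of $\sigma_R$ is nondecreasing. Finally, let
$$u_Q(x):=\sum_R\zeta_R(x)\,(y-y^R)\,(\sigma_R-\sigma_Q).$$
Here the $\zeta_R$ are rescaled copies of one smooth cutoff function, with $\zeta_R=1$ near $R$ and $\zeta_R$ supported inside the cube from which $R$ was obtained.

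**Claim 1.** *If $\delta$ is small enough, then (4) holds for the children of $Q$, and*
$$\delta\le\eta r_k,\qquad\delta\sup|S|\le\eta,\qquad\delta\sum_{Q'\in\mathcal Q_k,\ Q'\prec Q}\sup\|\nabla a_{Q'}\|\le\eta,\tag{7}$$
$$\|\nabla\varphi_Q-a_Q\nu(\sigma_Q)\|\le2\eta,\tag{8}$$
$$\|u_Q\|_L\le\eta,\qquad\|Du_Q(x)-Du_Q(x')\|\le\eta\,\omega(\|x-x'\|).\tag{9}$$

The conditions (7) are clearly attainable, and the second of them keeps all slopes in the unit ball. Condition (8) follows from $0\le\bar A\le\eta$, $\|\nu(\sigma_Q)\|\le\sqrt2$ and
$$\nabla\varphi_Q=\chi_Q(A-\bar A)\nu(\sigma_Q)+O(\delta).$$

On the support of $\zeta_R$, both $y-y^R$ and $\sigma_R-\sigma_Q$ are $O(\delta)$, while the derivatives of $\zeta_R$ of order $i$ are $O(\delta^{-i})$. Hence $\|u_Q\|_L\le C\delta$ and $\|D^2u_Q\|\le C$, with $C$ independent of $\delta$. By (3), there is $r_*>0$ such that $Cr\le\eta\omega(r)$ for $r\le r_*$. So (9) holds as soon as $C\delta\le\eta$ and $2C\delta\le\eta\omega(r_*)$.

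For $i\le k$, the set $P_{\alpha_i}(R,\sigma_R)$ lies within distance $O(\delta)$ of the compact set $P_{\alpha_i}(Q,\sigma_Q)$. For small $\delta$, this gives (4) for the ancestors of $Q$, and it shows that $\chi_Q=1$ near $P_{\alpha_k}(R,\sigma_R)$. Let $z=(t+\tau,y+\langle\sigma_R,\tau\rangle)$ be a point of the latter set, with $x=(t,y)\in R$. Then
$$(z_l,Y(z))=\big(t_l+\tau_l,\ Y(x)+\tau_lS(t_l^R,Y(x^R))\big).$$
Moreover, $|t_l-t_l^R|\le\rho/4$ and $|Y(x)-Y(x^R)|\le\rho/4$. By Lemma 1(ii), $A=1$ near $(z_l,Y(z))$. Thus $z\in U_Q$, and the claim is proved.

Fix such a $\delta$ for each $Q$ in turn. Stage $k$ ends with the definitions
$$b_Q:=\prod_{Q'\in\mathcal Q_k,\ Q'\prec Q}(1-a_{Q'}),\qquad\psi_k:=\sum_{Q\in\mathcal Q_k}b_Q\varphi_Q,$$
$$W_k:=\sum_{Q\in\mathcal Q_k}b_Qa_Q=1-\prod_{Q\in\mathcal Q_k}(1-a_Q).$$
The factors $b_Q$ give priority to the earlier cubes wherever several hyperplanes meet. Since $|\varphi_Q|\le\delta$, (7) and (8) yield
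$$|\psi_k|\le\eta_kr_k,\qquad\Big\|\nabla\psi_k-\sum_{Q\in\mathcal Q_k}b_Qa_Q\nu(\sigma_Q)\Big\|\le3\eta_k.\tag{10}$$

When all the stages are completed, let $u:=\sum_Qu_Q$ and $K:=\bigcap_k\bigcup_{Q\in\mathcal Q_k}Q$. For a given $\alpha$, let $k_1<k_2<\cdots$ be the stages with $\alpha_k=\alpha$, and put
$$F_\alpha:=\bigcap_q\{W_{k_q}=1\},\qquad g_\alpha:=\sum_q(-1)^q\psi_{k_q}.$$
The set $F_\alpha$ is compact and, by (10), the series converges uniformly to a bounded function.

**Claim 2.** *Statements (i), (ii) and (iii) hold.*

We have $\operatorname{meas}K=\prod_k(1-\eta_k)^n\ge1-\varepsilon$, and the rest of (i) follows by summing (9). Let $x\in K$ and let $Q_k\in\mathcal Q_k$ contain $x$. Among the functions $u_Q$, $Q\in\mathcal Q_k$, only $u_{Q_k}$ can be nonzero near $x$. At $x$, its derivative in $t$ is zero and its derivative in $y$ is $\sigma_{Q_{k+1}}-\sigma_{Q_k}$. This proves (ii) and shows that $s(x)=\lim_k\sigma_{Q_k}$. Passing to the limit in (4), we find that $a_{Q_{k_q}}=1$ on $P_\alpha(\{x\},s(x))$ for every $q$. Hence this set is contained in $F_\alpha$. As $\alpha$ varies, these sets cover $H(x)\setminus\{x\}$, which proves (iii).

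**Claim 3.** *The function $g_\alpha$ is Lipschitz, and it is $C^\infty$ outside $F_\alpha$.*

Suppose that $W_{k_q}(z)<1$. Then, in a neighborhood of $z$, no $a_Q$ with $Q\in\mathcal Q_{k_q}$ takes the value one. By (6), all the later terms of $g_\alpha$ vanish in this neighborhood. This proves the second assertion.

To estimate a partial sum $\sum_{q\le\bar q}(-1)^q\psi_{k_q}$, list all the cubes of the families $\mathcal Q_k$, $k\le k_{\bar q}$, as $R_1\prec\dots\prec R_N$. Write $\nu_p:=\nu(\sigma_{R_p})$. We have
$$\sum_{p<N}\|\nu_{p+1}-\nu_p\|\le4\sum_k\eta_k\le1.\tag{11}$$
Indeed, the list is built by repeatedly inserting, just after a cube $Q\in\mathcal Q_k$, its children. Their slopes run monotonically along a segment centered at $\sigma_Q$, whose half-length is at most $\eta_k/\#\mathcal Q_k$ by (7). So the insertion increases the left side of (11) by at most $4\eta_k/\#\mathcal Q_k$.

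Fix a point $z$, at which all functions are now evaluated, and put
$$W_k^p:=\sum_{Q\in\mathcal Q_k,\ Q\preceq R_p}b_Qa_Q=1-\prod_{Q\in\mathcal Q_k,\ Q\preceq R_p}(1-a_Q)\ \in[0,1].$$
Summation by parts gives, for $k\le k_{\bar q}$,
$$\sum_{Q\in\mathcal Q_k}b_Qa_Q\nu(\sigma_Q)=W_k^N\nu_N-\sum_{p<N}W_k^p(\nu_{p+1}-\nu_p).\tag{12}$$
If $W^p_{k_{q+1}}>0$, then $a_Q(z)>0$ for some $Q\preceq R_p$ in $\mathcal Q_{k_{q+1}}$. Its ancestor $Q'\in\mathcal Q_{k_q}$ also precedes $R_p$, and $a_{Q'}(z)=1$ by (6). Hence $W^p_{k_q}=1$. Thus $W^p_{k_q}$ is nonincreasing in $q$, and therefore
$$\Big|\sum_{q\le\bar q}(-1)^qW^p_{k_q}\Big|\le1\qquad\text{for every }p.$$
Together with (10), (11) and (12), this bounds the gradient of the partial sum by $\sqrt2+1+3/8<3$. Consequently, $\operatorname{Lip}(g_\alpha)\le3$.

**Claim 4.** *The function $g_\alpha$ is singular at every $z\in F_\alpha$.*

The last coordinate of $\nu(\sigma)$ is one, and $W_{k_q}(z)=1$. So (10) gives $\partial_y\psi_{k_q}(z)\to1$ as $q\to\infty$. Let $r=r_{k_q+1}$. Using (5) for the first $q$ terms of $g_\alpha$ and (10) for the others, we get
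$$\Big|\frac{g_\alpha(z+re_n)-g_\alpha(z)}r-\sum_{q'\le q}(-1)^{q'}\partial_y\psi_{k_{q'}}(z)\Big|\le3\sum_{k>k_q}\eta_k.$$
The right side tends to zero. Hence the distance between the quotients corresponding to $q$ and $q+1$ tends to one, and the quotients have no limit. This proves the claim and the theorem. ∎

## 5. A Non-Differentiability Theorem For GGM Steps In $\mathbb R^n$

In this section we paste small copies of the model into a given system. The following standard device (cf. [24], [15]) prevents singularities from canceling each other.

**LEMMA 2.** *Let $g$ be a bounded Lipschitz function which is singular at every point of a compact set $F$ and $C^1$ outside $F$. Let $N$ be closed, let $U\supset F$ be open, and let $\varepsilon>0$. Then there is a function $\tilde g$ with compact support in $U$ and $\|\tilde g\|_L\le\varepsilon$ which is $C^1$ outside $F$, singular at every point of $F\setminus N$, and differentiable with zero gradient at every point of $N$.*

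*Proof:* Take a smooth $\beta\ge0$ with compact support in $U$ which vanishes on $N$ and is positive on $F\setminus N$. Let $\tilde g$ be a small positive multiple of $\beta g$. At any point $z$ we have $\beta g=\beta(z)g+(\beta-\beta(z))g$. The last term is differentiable at $z$, with gradient $g(z)\nabla\beta(z)$. Since $\beta$ and $\nabla\beta$ vanish on $N$, the assertions follow. ∎

**THEOREM 3:** *Suppose that $1\le m<n$ and that $h_1,\dots,h_m$ are admissible functions on $\mathbb R^n$. Let $\varepsilon>0$ and let $\omega$ be a modulus satisfying (3). Then there exist functions $p_i$ with $\|p_i\|_L\le\varepsilon$ such that the functionals $f_i:=h_i+p_i$ have the following properties. Their gradients have modulus $\omega$ in pieces, and through almost every $x$ there passes a hyperplane $H_x$ such that, for every $i\in I$:*

*(a) $f_i$ is differentiable at $x$, $\ \partial f_i(x)=\{\nabla f_i(x)\}$, and $x+\nabla f_i(x)\in H_x$;*

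*(b) $p_i$ and $f_i$ are singular at every point of $H_x\setminus\{x\}$.*

*Proof:* Let $\Omega$ be an open set of full measure on which all the $h_i$ are $C^1$. Let $B_k$ be the open ball of radius $k$ about the origin, and let $\varepsilon_k:=2^{-k}\varepsilon$. We construct functions $p_i^k$, increasing compact null sets $N_k$, compact sets $G_k\subset\Omega\setminus N_k$, and hyperplanes $H_x\ni x$ for $x\in G_k$, such that
$$p_i^k\text{ is }C^1\text{ outside }N_k\text{ and singular at every point of }N_k,\tag{13}$$
$$x+\nabla(h_i+p_i^k)(x)\in H_x,\qquad(x\in G_k).\tag{14}$$
We start with $p_i^0=0$ and $N_0=G_0=\emptyset$. Stage $k\ge1$ has two parts.

In the first part we adjust the gradients. The functions $\phi_i:=h_i+p_i^{k-1}$ are $C^1$ on the open set
$$V:=(B_k\cap\Omega)\setminus(N_{k-1}\cup G_{k-1}),$$
and their gradients are bounded there by some $L$. Choose $\kappa\in(0,1)$ such that
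$$L\kappa<\varepsilon_k/2,\qquad\Big(1-\frac{1-\kappa}{(1+2\kappa)^n}\Big)\operatorname{meas}B_k\le2^{-k-1}.\tag{15}$$
Apply Theorem 2 with $\kappa$ in place of $\varepsilon$, and renumber the indices $\alpha$ as $1,2,\dots$. Let $\zeta$ be smooth, equal to one near $[0,1]^n$, and supported inside $[-\kappa,1+\kappa]^n$.

Let $x_0\in V$. Because $m<n$, there is an orthogonal matrix $\Gamma$ such that $\nabla\phi_i(x_0)=\Gamma(c_i,0)$ for all $i$, where $c_i\in\mathbb R^{n-1}$ and $\|c_i\|\le L$. For $0<r\le1$ put $\Theta(x'):=x_0+r\Gamma x'$, where $x'=(t',y')$. On the cube $\Theta([-\kappa,1+\kappa]^n)$ define
$$\pi_i(\Theta(x')):=\zeta(x')\big[\phi_i(x_0)+r\langle c_i,t'\rangle-\phi_i(\Theta(x'))\big]+r\langle c_i,u(x')\rangle,$$
and let $\pi_i=0$ elsewhere. As $r\to0$, the bracket is $o(r)$ and its gradient with respect to $x=\Theta(x')$ is $o(1)$. Hence, by (15), for all small $r$ the cube lies in $V$, and $\pi_i$ is a $C^1$ function with $\|\pi_i\|_L\le\varepsilon_k/2$. Near $\Theta([0,1]^n)$ we have
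$$(\phi_i+\pi_i)(\Theta(x'))=\phi_i(x_0)+r\langle c_i,\ t'+u(x')\rangle.$$
By Theorem 2(ii), it follows that
$$\nabla(\phi_i+\pi_i)(\Theta(x'))=\Gamma\big(c_i,\langle c_i,s(x')\rangle\big),\qquad(x'\in K).\tag{16}$$
This vector is parallel to the hyperplane $\Theta(H(x'))$, which we assign to the point $\Theta(x')$.

By Vitali's Covering Theorem [22, Chapter IV], finitely many disjoint cubes of this kind cover $V$ except for a set of measure at most $2^{-k-1}$. Add their corrections $\pi_i$ to $p_i^{k-1}$. Let $G'$ be the union of $G_{k-1}$ and of the corresponding sets $\Theta(K)$. By (15), $\operatorname{meas}(B_k\setminus G')\le2^{-k}$.

In the second part we insert singularities. Each cube selected at the stages $1,\dots,k$ has its own similarity $\Theta$ and its own sets $F_\alpha$. Consider the finitely many sets $\Theta(F_\alpha)$ with $\alpha\le k$, for all these cubes. They are compact, and they are null by Theorem 2(iv). So they lie in an open set $U$ with $\operatorname{meas}U\le2^{-k}$.

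Apply Lemma 2 to these sets one after another, with $g=g_\alpha\circ\Theta^{-1}$. Each time, let $N$ be the union of $N_{k-1}$ and of the sets already treated. Make the sum of the norms of the resulting functions at most $\varepsilon_k/2$, and add these functions to each of the $m$ current perturbations. This defines $p_i^k$. Let $N_k$ be the union of $N_{k-1}$ and of the treated sets, and let $G_k:=G'\setminus U$.

Then (13) and (14) hold, and
$$\operatorname{meas}(B_k\setminus G_k)\le2^{1-k}.\tag{17}$$
Moreover, the increment $p_i^k-p_i^{k-1}$ has norm at most $\varepsilon_k$. It has zero gradient at each point of $N_{k-1}$, and it vanishes near each point of $G_{k-1}\cap G_k$.

Let $p_i:=\lim_kp_i^k$. Then $\|p_i\|_L\le\varepsilon$ and $\|p_i-p_i^k\|_L\le\varepsilon_k$. Suppose that $z\in N_k$. For every $k'>k$, the difference $p_i-p_i^k$ is the sum of a function with zero gradient at $z$ and a function with Lipschitz constant at most $\varepsilon_{k'}$. Hence it has zero gradient at $z$. By (13), $p_i$ is singular at $z$. So is $f_i$, because $h_i$ is admissible.

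By (17) and the Borel–Cantelli Lemma, almost every $x$ belongs to all the $G_k$ from some index on. Let $k_0$ be the least such index. Then $x=\Theta(x')$ with $x'\in K$ for a cube selected at stage $k_0$, and the hyperplane $H_x=\Theta(H(x'))$ is never changed afterwards. For each $k\ge k_0$, the function $h_i+p_i^k$ is $C^1$ near $x$, its gradient at $x$ is the vector (16), and it differs from $f_i$ by a function with Lipschitz constant at most $\varepsilon_k$. Letting $k\to\infty$, we see that this vector is the gradient of $f_i$ at $x$ and the only element of $\partial f_i(x)$ (cf. [8, Chapter 2]). This proves (a).

By Theorem 2(iii), each point of $H_x\setminus\{x\}$ lies in some $\Theta(F_\alpha)$, hence in $N_k$ for large $k$. This proves (b).

Finally, let $x$ and $\tilde x$ be two such points with the same $k_0$ and the same cube. By (16), Theorem 2(i) and the concavity of $\omega$,
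$$\|\nabla f_i(x)-\nabla f_i(\tilde x)\|\le L\,\omega(\|x-\tilde x\|/r)\le(L/r)\,\omega(\|x-\tilde x\|).$$
There are countably many cubes, so $\nabla f_i$ has modulus $\omega$ in pieces. ∎

By (a), every step (2) from $x$ ends in $H_x$. Thus we obtain the answer to the question of Section 1.

**COROLLARY 2:** *For the functionals $f_i$ of Theorem 3 and almost every $x^0$, whatever the relaxation parameter $\lambda_0$ and the weights $w_0$ may be, either $x^1=x^0$ or none of the $f_i$ is differentiable at $x^1$.*

For instance, take $n\ge2$, $m=1$, $h_1(x)=\|x\|-1$ and $\varepsilon<1$. The problem $f_1(x)\le0$ then has a bounded solution set with nonempty interior, and $\|\nabla f_1\|\ge1-\varepsilon$ almost everywhere. Yet, for almost every $x$, the function $f_1$ is non-differentiable at $x-\lambda\nabla f_1(x)$ for all $\lambda\ne0$. In particular, no step length preserves the absolute continuity of a random initial point, in contrast with [4, Proposition 4]. The non-differentiability set of $f_1$ is a Nikodym set of hyperplanes.

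For proper steps, the restriction on the number of inequalities disappears.

**COROLLARY 3:** *Suppose that $n\ge2$, that $h_i$, $(i\in I)$, is any finite family of $C^1$ functions on $\mathbb R^n$, and that $\varepsilon>0$. Then there are functionals $f_i$ with $\|f_i-h_i\|_L\le\varepsilon$ such that, for almost every $x^0$, each proper step (2) with $x^1\ne x^0$ ends at a point where none of the $f_i$ is differentiable.*

*Proof:* Each difference $h_i-h_j$ has only countably many level sets of positive measure. So there are constants $|\gamma_i|\le\varepsilon/2$ such that the closed sets $\{h_i+\gamma_i=h_j+\gamma_j\}$, $i\ne j$, are null. Then $h:=\max_i(h_i+\gamma_i)$ is admissible. Apply Theorem 3 to the single function $h$, with $\varepsilon/2$, to obtain a perturbation $p$. Put $f_i:=h_i+\gamma_i+p$, so that the envelope is $f=h+p$. At almost every $x$ exactly one $f_i$ attains the maximum, and it coincides with $f$ near $x$. Hence the proper steps from $x$ end in $H_x$. The function $p$, and with it every $f_i$, is singular at all points of $H_x\setminus\{x\}$. ∎

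Neither $m<n$ nor (3) can be dropped from Theorem 3. If $m=n$, $h_i(x)=x_i$ and $\varepsilon<n^{-1/2}$, then the gradients of any perturbed system are linearly independent wherever they exist. The points reachable in one step then form a set with nonempty interior, and almost all of them are points of differentiability. If (3) fails, then gradients with modulus $\omega$ in pieces are Lipschitz in pieces. For $m=1$, Theorem 1 then excludes the conclusion of Theorem 3, unless the gradient vanishes almost everywhere.
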